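\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Oo}{\mathscr{O}}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}

\title{Essential Uniqueness for Degenerate Bellman and Isaacs Equations\\ on Almost Every Bounded Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dirichlet problem, in the viscosity sense, for a degenerate elliptic equation which is strongly increasing in the unknown and satisfies the standard interior structure condition. The Bellman and Isaacs equations of discounted exit-time problems are included. No convexity is assumed, and nothing is assumed about the equation at the boundary. We prove that in almost every domain of a random Fourier model, and in a Baire generic smooth domain, the comparison principle holds almost everywhere and all solutions have the same semicontinuous envelopes. For Lipschitz data, the vanishing viscosity method converges in the random domain with expected error $O(1/\log\log(1/\varepsilon))$. When such a domain is connected, the value function of the stochastic control problem is, at almost every point, continuous and independent of the reference probability system. A smooth example shows that in an exceptional domain this independence can fail on an open set.
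\end{abstract}

\section{Introduction}

The comparison principle is what ties a stochastic control problem to its Hamilton--Jacobi--Bellman (HJB) equation. It identifies the value function, shows that the value does not depend on the underlying probability space, and makes viscous and numerical approximations converge. For degenerate problems stopped at an exit time, the principle can fail. A trajectory may touch the boundary without crossing it, and the equation cannot tell whether that trajectory has stopped. The theory therefore relies on hypotheses about the dynamics at the boundary. Gong and Houdr\'e~\cite{GH}, for instance, study a degenerate exit-time problem arising in project management. They derive continuity of the value, independence of the reference system, and convergence of a uniformly elliptic approximation. For this they assume that, uniformly over controls, the expected exit time from a point at distance $\varepsilon$ from the boundary is $o(\varepsilon)$.

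We show here that for almost every domain no hypothesis of this kind is needed, provided that conclusions are sought at almost every point. Let $F$ be a continuous degenerate elliptic operator satisfying the two standard conditions for interior comparison (Assumption~\ref{ass:F}). It need not be convex. Perturb the defining function of a bounded domain by a random Fourier series with polynomially decaying coefficients; the perturbation can be arbitrarily small in any given $C^l$ norm. Then almost surely, for all continuous boundary data, every subsolution lies below every supersolution outside a fixed null set, and any two solutions have the same upper and lower envelopes in the domain (Theorem~\ref{thm:main}). The same holds for a residual set of smooth domains. The null set cannot be removed, since discontinuities survive perturbation. When the structure modulus is linear and the boundary datum is Lipschitz, we also obtain a rate: the expected error of the vanishing viscosity method is at most $C/\log\log(1/\varepsilon)$ at every point, however the equation degenerates (Theorem~\ref{thm:rate}). We do not know whether this rate is optimal, and the results do not decide whether a prescribed domain is exceptional.

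The difficulty is that solutions do not depend monotonically on the domain. To lower a solution, one should push the boundary outward where the solution is below the boundary datum, and inward where it is above. For a discontinuous solution these two regions may touch, so no smooth displacement does both. We first move only those parts of the boundary where the direction is clear up to an error $\kappa$. Ishii's lemma then shows that our bound on the excess of subsolutions in the new domain over supersolutions in the old one improves by $\kappa/2$. This makes the direction clear at further points, which we move by a much smaller amount, and so on. After $O(1/\kappa)$ steps the excess is $O(\kappa)$. The total displacement almost preserves the law of the random domain, and so subsolutions and supersolutions in the \emph{same} domain can be compared on average. Each step raises the length scale to a fixed power, which accounts for the iterated logarithm.

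Section~\ref{sec:survey} reviews earlier work. Section~\ref{sec:setting} introduces the Dirichlet problem, the random domains, and two families of envelopes. The main theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:control} applies them to stochastic control and gives two examples of exceptional domains.

\section{A Short Survey of Earlier Work}\label{sec:survey}

For linear degenerate equations, the Dirichlet problem is treated by Oleinik and Radkevich~\cite{OR} and by Stroock and Varadhan~\cite{SV}. For nonlinear equations, the boundary condition in the viscosity sense goes back to Ishii~\cite{I89} and to Barles and Perthame~\cite{BP88}, who described the extremal solutions of first-order exit-time problems. Comparison between semicontinuous sub- and supersolutions was proved under conditions on the equation near the boundary by Barles and Perthame~\cite{BP90}, Barles and Burdeau~\cite{BB}, Barles and Rouy~\cite{BR}, and Chaumont~\cite{Ch}. Boundary conditions also underlie the continuity results of \cite{BSY,BN,FS} and the error bounds of~\cite{PRR}. Rokhlin~\cite{R} showed that, without any such condition, the value function lies between a supersolution and a subsolution. Barles and Souganidis~\cite{BS} reduced the convergence of monotone schemes to comparison. When comparison fails, one can instead select a solution by changing the definition, as with the semicontinuous solutions of Barron and Jensen~\cite{BJ} or the envelope solutions described in~\cite[Chapter V]{BCD}. We keep the usual definition.

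Generic uniqueness is familiar for problems which depend monotonically on a parameter. Examples are the non-fattening of most level sets in front propagation, whose relation to uniqueness of discontinuous solutions is explained in~\cite{BSS}, and free boundary problems~\cite{FY}. That argument is not available here: in Proposition~\ref{prop:rect}, every member of an increasing family of domains is exceptional. Our use of ``almost every'' is in the spirit of prevalence~\cite{HSY}. The doubling of variables is taken from~\cite{CIL}, and Lemma~\ref{lem:shift} is an elementary analogue of Ramer's theorem on nonlinear shifts~\cite{Ra}. The new ingredient is the iteration in Proposition~\ref{prop:move}.

Independence of the reference system is studied in \cite{FS,GH} and, for games, by Krylov~\cite{K}. Equations without strong solutions have been used by Yong and Zhang~\cite{YZ} to separate open-loop from closed-loop values. They also appear in the control problem of Cox and Robinson~\cite{CR}, where the weak and strong values agree. Proposition~\ref{prop:tanaka} uses Tanaka's classical example to separate these two values in an exit-time problem with smooth data.

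\section{Setting and Preliminary Results}\label{sec:setting}

After a dilation, we may assume that all domains lie in $\D_0:=[-2,2]^d$ and that all data are defined on $\D:=[-\pi,\pi]^d$. We write $\|\cdot\|$ for the supremum norm and $|X|$ for the operator norm on the symmetric matrices $\mathscr S^d$. The upper and lower semicontinuous envelopes of $w$ are $w^*$ and $w_*$. For $q\ge1$, the $C^q$ norm is normalized to dominate both the supremum norm and the Lipschitz constant.

\subsection{The Dirichlet Problem and Viscosity Solutions}

The following assumption, which consists of conditions (3.13) and (3.14) of~\cite{CIL}, is in force throughout.

\begin{assumption}\label{ass:F}
The function $F:\D\times\R\times\R^d\times\mathscr S^d\to\R$ is continuous and nonincreasing in its last argument. Moreover:
\begin{itemize}
\item[(i)] There is $\lambda>0$ such that $F(x,r,p,X)-F(x,r',p,X)\ge\lambda(r-r')$ for $r\ge r'$.
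\item[(ii)] There is a nondecreasing function $\omega$, with $\omega(0+)=0$, such that
\[
F(y,r,\alpha(x-y),Y)-F(x,r,\alpha(x-y),X)\le\omega\big(\alpha|x-y|^2+|x-y|\big)
\]
whenever $\alpha>0$ and
\begin{equation}\label{eq:matrix}
-3\alpha\begin{pmatrix}I&0\\0&I\end{pmatrix}\le\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le3\alpha\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\end{equation}
\end{itemize}
\end{assumption}

By \cite[Example 3.6]{CIL}, the assumption holds with a linear $\omega$ for every Isaacs operator
\begin{equation}\label{eq:isaacs}
F(x,r,p,X)=\lambda r+\inf_{\beta}\sup_{\gamma}\Big(-b^{\beta\gamma}(x)\cdot p-\tfrac12\operatorname{tr}\big(\sigma^{\beta\gamma}(x)\sigma^{\beta\gamma}(x)^TX\big)-\mathcal L^{\beta\gamma}(x)\Big)
\end{equation}
whose coefficients are bounded and Lipschitz in $x$, uniformly in the indices.

For an open set $\Oo\subset\D_0$ and $g\in C(\D)$, consider
\begin{equation}\label{eq:D}
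F(x,w,Dw,D^2w)=0\ \text{ in }\Oo,\qquad w=g\ \text{ on }\partial\Oo.
\end{equation}
The \emph{$\varepsilon$-viscous problem} is \eqref{eq:D} with $F-\varepsilon\operatorname{tr}X$ in place of $F$.

\begin{definition}
A bounded upper semicontinuous function $u$ on $\overline\Oo$ is a \emph{subsolution} of \eqref{eq:D} if the following holds. Whenever $\zeta\in C^2(\R^d)$ and $u-\zeta$ has a local maximum relative to $\overline\Oo$ at a point $x$ such that $x\in\Oo$ or $u(x)>g(x)$, we have
\[
F(x,u(x),D\zeta(x),D^2\zeta(x))\le0.
\]
\emph{Supersolutions} are defined in the same way, with lower semicontinuity, local minima, and both inequalities reversed. A bounded function $w$ is a \emph{solution} if $w^*$ is a subsolution and $w_*$ is a supersolution.
\end{definition}

Set $M:=1+\|g\|+\lambda^{-1}\|F(\cdot,0,0,0)\|$. Testing with constants shows that subsolutions are at most $M$ and supersolutions are at least $-M$, also for the viscous problems. The constants $-M$ and $M$ are a subsolution and a supersolution, so Perron's method provides a solution in every $\Oo$ (\cite{I87}, \cite[Sections 4 and 7]{CIL}). The question is uniqueness.

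\begin{definition}\label{def:comp}
The set $\Oo$ is a \emph{comparison domain} for $F$ if there is a set $\mathscr R\subset\Oo$ of full Lebesgue measure such that, for every $g\in C(\D)$, every subsolution $u$ and every supersolution $v$ of \eqref{eq:D},
\begin{equation}\label{eq:comp}
u\le v\ \text{ on }\mathscr R,\qquad u_*\le v\ \text{ in }\Oo,\qquad u\le v^*\ \text{ in }\Oo.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:conseq}
In a comparison domain, any two solutions of \eqref{eq:D} have the same upper envelope and the same lower envelope in $\Oo$. They are equal, and continuous, at every point of $\mathscr R$. On $\mathscr R$ they are the limit of the solutions of the viscous problems, and of every scheme which is monotone, stable and consistent in the sense of~\cite{BS}.
\end{proposition}

\noindent\textbf{Proof:} For solutions $w$ and $z$, \eqref{eq:comp} gives $w_*\le(w^*)_*\le z_*$ and $w^*\le(z_*)^*\le z^*$ in $\Oo$, and the roles of $w$ and $z$ can be exchanged. It also gives $w^*\le w_*$ on $\mathscr R$. The upper and lower half-relaxed limits of either approximation are a subsolution $u$ and a supersolution $v$ (\cite[Sections 6 and 7]{CIL}, \cite{BS}). Hence $u\le w_*\le w^*\le v$ on $\mathscr R$.\hfill$\Box$

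\begin{remark}
One cannot ask for $\mathscr R=\Oo$, even generically. For $w-\partial_1w=0$ in a planar annulus, with $g=1$, the solution jumps across two horizontal segments tangent to the inner circle. These jumps persist under $C^2$-small perturbations of the annulus.
\end{remark}

\subsection{Random Domains}

We describe a domain as the set $\{\phi>0\}$, where $\phi\in C(\D)$. For $L\ge1$, let $\Phi_L$ be the set of $L$-Lipschitz functions on $\D$ which are at most $-1/L$ outside $\D_0$. The functions $e_k(x):=\cos(k\cdot x)+\sin(k\cdot x)$, $k\in\mathbb Z^d$, form an orthonormal basis for normalized Lebesgue measure on $\D$.

\begin{assumption}\label{ass:random}
The random domain is $\Oo_\xi:=\{\phi_\xi>0\}$, where
\[
\phi_\xi:=\phi^\circ+\sum_{k\in\mathbb Z^d}a_k\,\xi_k\,e_k .
\]
The $\xi_k$ are independent and uniform on $[-1,1]$. For some $a,m>0$,
\[
a_k\ge a(1+|k|)^{-m}\quad\text{and}\quad\sum_k(1+|k|)a_k<\infty .
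\]
The function $\phi^\circ$ is Lipschitz, and $\phi^\circ\le-2\sum_ka_k$ outside $\D_0$.
\end{assumption}

Expectation over $\xi$ is denoted by $\mathbf E$. We fix $L\ge1+\sum_ka_k$ such that $\phi_\xi\in\Phi_L$ for all $\xi$. As an example, let $\phi^\circ$ be smooth with $0$ as a regular value, and let $a_k=a(1+|k|)^{-l-d-1}$ with $l\ge1$ and $a$ small. Then every $\Oo_\xi$ is a $C^l$-small perturbation of $\{\phi^\circ>0\}$.

\subsection{Approximate Solutions and Their Envelopes}

Fix $g\in C(\D)$. We use the semijets $J^{2,\pm}$ and their closures $\overline J^{2,\pm}$ as defined in~\cite{CIL}.

\begin{definition}
Let $\phi\in C(\D)$ and $\delta\ge0$. An upper semicontinuous function $u:\D\to(-\infty,M]$ is a \emph{$\delta$-subsolution for $\phi$} if $u\le g$ on $\{\phi<-\delta\}$, and if
\begin{equation}\label{eq:approx}
F(x,u(x),p,X)\le\delta(1+|p|+|X|),\qquad(p,X)\in J^{2,+}u(x),
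\end{equation}
at every interior point $x$ of $\D$ where $\phi(x)>\delta$ or $u(x)>g(x)$.

A lower semicontinuous function $v:\D\to[-M,\infty)$ is a \emph{$\delta$-supersolution for $\phi$} if $v\ge g$ on $\{\phi<-\delta\}$, and if $F(x,v(x),p,X)\ge-\delta(1+|p|+|X|)$ on $J^{2,-}v(x)$ at every interior point where $\phi(x)>\delta$ or $v(x)<g(x)$.
\end{definition}

The sequences defining $\overline J^{2,+}u(x)$ satisfy $x_i\to x$ and $u(x_i)\to u(x)$. Hence \eqref{eq:approx} extends to $\overline J^{2,+}u(x)$ at the same points, and similarly for $v$. For real $n\ge1$ and $x\in\D$, set
\begin{align*}
\ow_n(\phi,x)&:=\sup\big\{(u-g)(y)-n\delta-n|x-y|\big\},\\
\uw_n(\phi,x)&:=\inf\big\{(v-g)(y)+n\delta+n|x-y|\big\}.
\end{align*}
Here $\delta\ge0$ and $y\in\D$ are arbitrary, and $u$ and $v$ range over the $\delta$-subsolutions and $\delta$-supersolutions for $\phi$. Both envelopes measure the deviation from $g$.

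\begin{lemma}\label{lem:env}
\begin{itemize}
\item[(i)] Both envelopes take values in $[-2M,2M]$, and only terms with $\delta+|x-y|\le4M/n$ matter in their definitions. As $n$ increases, $\ow_n$ does not increase and $\uw_n$ does not decrease.
\item[(ii)] Both envelopes are $n$-Lipschitz in $x$, and $n$-Lipschitz in $\phi$ for the supremum norm.
\item[(iii)] Let $\varepsilon\ge0$, and let $\tilde\phi\in C(\D)$ satisfy $\|\tilde\phi-\phi\|\le\varepsilon$ and $\Oo:=\{\tilde\phi>0\}\subset\D_0$. Let $u$ and $v$ be a subsolution and a supersolution of the $\varepsilon$-viscous problem in $\Oo$, extended by $g$ outside $\overline\Oo$. Then, on $\D$,
\[
u-g\le\ow_n(\phi,\cdot)+nd\varepsilon,\qquad v-g\ge\uw_n(\phi,\cdot)-nd\varepsilon.
\]
\item[(iv)] If $\{\phi>0\}\subset\D_0$, then $\uw_n(\phi,\cdot)\le\ow_n(\phi,\cdot)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof:} The constants $-M$ and $M$ are a $0$-subsolution and a $0$-supersolution, which gives (i). A $\delta$-subsolution for $\phi$ is a $(\delta+r)$-subsolution for $\phi'$ whenever $\|\phi-\phi'\|\le r$. The same holds for supersolutions, and (ii) follows. In (iii), replace $u$ by $\max(u,g)$ on $\partial\Oo$. The resulting function is upper semicontinuous on $\D$, is at least $u$, and is a $d\varepsilon$-subsolution for $\phi$. The argument for $v$ is symmetric. For (iv), apply (iii) with $\varepsilon=0$ to the two envelopes of a solution.\hfill$\Box$

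\section{Uniqueness of the Viscosity Solution in Almost Every Domain}\label{sec:main}

For $1\le l\le\infty$, let $\mathscr G^l$ be the open subset of $C^l(\D)$ formed by the functions which are negative on the closure of $\D\setminus\D_0$.

\begin{theorem}\label{thm:main}
Let $F$ satisfy Assumption~\ref{ass:F}.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:random}, $\Oo_\xi$ is almost surely a comparison domain for $F$.
\item[(ii)] For each $1\le l\le\infty$, the set $\{\phi>0\}$ is a comparison domain for $F$ for all $\phi$ in a residual subset of $\mathscr G^l$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:F} and~\ref{ass:random} hold with $\omega(r)=Kr$, and let $g$ be $K$-Lipschitz. For $0<\varepsilon\le1/16$ there is a measurable function $\mathcal E_\varepsilon(\xi,x)$, with
\[
\sup_{x\in\D}\mathbf E\,\mathcal E_\varepsilon(\xi,x)\le\frac{C}{\log\log(1/\varepsilon)},
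\]
which has the following property. Let $w$ be any solution of \eqref{eq:D} in $\Oo_\xi$. Let $w^\varepsilon$ be any solution of the $\varepsilon$-viscous problem in $\Oo_\xi$, or more generally in a domain $\{\tilde\phi>0\}\subset\D_0$ with $\tilde\phi\in C(\D)$ and $\|\tilde\phi-\phi_\xi\|\le\varepsilon$. Extend both by $g$. Then
\[
|w^\varepsilon-w|\le\mathcal E_\varepsilon(\xi,\cdot)\quad\text{on }\D.
\]
The constant $C$ depends only on $d,\lambda,M,K,L,a$ and $m$.
\end{theorem}

The proofs have three ingredients. Section~\ref{sub:two} compares subsolutions in one domain with supersolutions in another. Section~\ref{sub:move} iterates this comparison to build a displacement of the boundary. Section~\ref{sub:avg} shows that the displacement almost preserves the law of $\phi_\xi$.

\subsection{Comparison Across Two Domains}\label{sub:two}

\begin{lemma}\label{lem:two}
For $n\ge1$ and $s,\eta\in(0,1]$ there is a number $N(n,s,\eta)\ge2n$ with the following property. Let $\phi,\phi'\in\Phi_{2L}$ and $\Gamma\ge0$, and suppose that for every $x\in\D_0$,
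\begin{align}
\uw_n(\phi,x)<-\Gamma\quad&\Longrightarrow\quad\phi'(x)-\phi(x)\ge s,\label{eq:A}\\
\ow_n(\phi',x)>\Gamma\quad&\Longrightarrow\quad\phi'(x)-\phi(x)\le-s.\label{eq:B}
\end{align}
Then, with $N=N(n,s,\eta)$,
\[
\ow_N(\phi',\cdot)\le\uw_N(\phi,\cdot)+\Gamma+\eta\quad\text{on }\D.
\]
Under the hypotheses of Theorem~\ref{thm:rate}, one can take $N\le e^{C/\eta}\,n\,s^{-2}$.
\end{lemma}

\noindent\textbf{Proof: Step 1.} We fix the parameters. Let $\omega_g$ be the modulus of continuity of $g$. Choose $\rho\in(0,1]$ such that $\omega(2\rho)\le\lambda\eta/4$ and $\omega_g(\rho)\le\eta/4$, and set
\[
\ell:=\min\Big(\rho,\frac{s}{4L}\Big),\qquad\alpha_0:=\frac{4M}{\ell^2},\qquad J:=\Big\lceil\frac{8M}{\rho}\Big\rceil,\qquad\alpha_1:=2^J\alpha_0,
\]
\[
\delta:=\frac{\eta\min(1,\lambda)}{40(n+\alpha_1)},\qquad N:=\frac{4M}{\delta}.
\]
Then $2\delta\le\ell$, $\delta<1/(2L)$, and $2\delta+2L\ell<s$. Under the hypotheses of Theorem~\ref{thm:rate}, $\rho$ can be taken proportional to $\eta$, which gives the stated bound on $N$.

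Let $u$ be a $\delta$-subsolution for $\phi'$ and $v$ a $\delta$-supersolution for $\phi$. The function
\[
\Theta(\alpha):=\max_{x,y\in\D}\Big(u(x)-v(y)-\frac\alpha2|x-y|^2\Big)
\]
is nonincreasing and at most $2M$. We claim that
\begin{equation}\label{eq:claim}
\Theta(\alpha_1)\le\Gamma+\eta/2.
\end{equation}
Suppose not. Then $0<\Theta\le2M$ on $[\alpha_0,\alpha_1]$. Hence some $\alpha=2^i\alpha_0$, with $1\le i\le J$, satisfies $\Theta(\alpha/2)-\Theta(\alpha)\le2M/J$. Let $(x,y)$ be a maximizer for this $\alpha$. Since $\Theta(\alpha)>0$ and $\Theta(\alpha/2)\ge\Theta(\alpha)+\alpha|x-y|^2/4$, we have
\begin{equation}\label{eq:xy}
|x-y|\le\ell,\qquad\alpha|x-y|^2\le\rho,\qquad u(x)-v(y)>\Gamma+\eta/2.
\end{equation}

\medskip\noindent\textbf{Step 2.} We show that both differential inequalities apply at the maximizer.

Suppose that $\phi'(x)\le\delta$ and $u(x)\le g(x)$. If $\phi(y)<-\delta$, then $v(y)\ge g(y)$. Otherwise $y\in\D_0$ and $\phi'(y)-\phi(y)\le2\delta+2L\ell<s$, so \eqref{eq:A} gives
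\[
(v-g)(y)\ge\uw_n(\phi,y)-n\delta\ge-\Gamma-n\delta.
\]
In both cases $u(x)-v(y)\le\Gamma+n\delta+\omega_g(\ell)\le\Gamma+\eta/2$, contradicting \eqref{eq:xy}.

Suppose next that $\phi(y)\le\delta$ and $v(y)\ge g(y)$. If $\phi'(x)<-\delta$, then $u(x)\le g(x)$. Otherwise $x\in\D_0$ and $\phi'(x)-\phi(x)\ge-2\delta-2L\ell>-s$, so \eqref{eq:B} gives $(u-g)(x)\le\Gamma+n\delta$. We reach the same contradiction.

\medskip\noindent\textbf{Step 3.} By Step 2, we have $\phi'(x)>\delta$ or $u(x)>g(x)$, and we have $\phi(y)>\delta$ or $v(y)<g(y)$. In particular $\phi'(x),\phi(y)\ge-\delta$, so $x$ and $y$ lie in $\D_0$. Put $p:=\alpha(x-y)$. Ishii's lemma \cite[Theorem 3.2]{CIL} provides matrices $X,Y$ satisfying \eqref{eq:matrix} such that
\[
(p,X)\in\overline J^{2,+}u(x),\qquad(p,Y)\in\overline J^{2,-}v(y).
\]
Here $|p|\le\alpha$ and $|X|,|Y|\le3\alpha$. By Assumption~\ref{ass:F},
\begin{align*}
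\lambda\big(u(x)-v(y)\big)&\le\big[F(x,u(x),p,X)-F(y,v(y),p,Y)\big]\\
&\quad+\big[F(y,v(y),p,Y)-F(x,v(y),p,X)\big]\\
&\le10\,\delta\alpha_1+\omega(2\rho)\le\lambda\eta/2.
\end{align*}
This contradicts \eqref{eq:xy} and proves \eqref{eq:claim}.

\medskip\noindent\textbf{Step 4.} Fix $z\in\D$. By Lemma~\ref{lem:env}(i), the values $\ow_N(\phi',z)$ and $\uw_N(\phi,z)$ involve only $\delta$-subsolutions $u$, $\delta$-supersolutions $v$, and points $x,y$ within distance $\delta$ of $z$. For these, \eqref{eq:claim} gives
\[
(u-g)(x)-(v-g)(y)\le\Gamma+\frac\eta2+2\alpha_1\delta^2+\omega_g(2\delta)\le\Gamma+\eta,
\]
which proves the lemma.\hfill$\Box$

\subsection{Moving the Boundary}\label{sub:move}

\begin{proposition}\label{prop:move}
Let $q\ge1$ be an integer and let $0<\kappa\le1/(2L)$. There are a number $n(\kappa)$ and a map $\mathcal K:\Phi_L\to C_c^\infty((-3,3)^d)$ such that, for all $\phi,\tilde\phi\in\Phi_L$,
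\begin{equation}\label{eq:small}
\|\mathcal K(\phi)\|_{C^q}\le\kappa,\qquad\|\mathcal K(\phi)-\mathcal K(\tilde\phi)\|_{C^q}\le\kappa\|\phi-\tilde\phi\|,
\end{equation}
and
\begin{equation}\label{eq:order}
\ow_{n(\kappa)}\big(\phi+\mathcal K(\phi),\cdot\big)\le\uw_{n(\kappa)}(\phi,\cdot)+3\kappa\quad\text{on }\D.
\end{equation}
Under the hypotheses of Theorem~\ref{thm:rate}, $n(\kappa)\le\exp\exp(C/\kappa)$, where $C$ may also depend on $q$.
\end{proposition}

\noindent\textbf{Proof: Step 1.} We construct the displacements. With a constant $c\in(0,1/8]$ to be chosen in Step 2, define
\[
n_0:=1,\qquad s_j:=c\,(\kappa/n_j)^{q+2},\qquad n_{j+1}:=N(n_j,s_j,\kappa/4).
\]
These numbers do not depend on $\phi$. Since $n_{j+1}\ge2n_j$,
\begin{equation}\label{eq:tail}
n_i\sum_{j\ge i}s_j\le2n_is_i\le\kappa/4.
\end{equation}
Let $\chi:\R\to[0,1]$ be $3$-Lipschitz, equal to $1$ on $(-\infty,4/3]$ and to $0$ on $[5/3,\infty)$. Let $\varrho_j$ be the standard mollifier supported in the ball of radius $\kappa/(3n_j)$, and let $\D_1:=[-5/2,5/2]^d$. Starting from $\phi^{(0)}:=\phi$, define
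\[
\ow^{(j)}:=\ow_{n_j}(\phi^{(j)},\cdot),\qquad\uw^{(j)}:=\uw_{n_j}(\phi,\cdot),
\]
\[
\psi_j^+:=\varrho_j*\big(\mathbf 1_{\D_1}\,\chi(\ow^{(j)}/\kappa)\big),\qquad\psi_j^-:=\varrho_j*\big(\mathbf 1_{\D_1}\,\chi(-\uw^{(j)}/\kappa)\big),
\]
\[
\phi^{(j+1)}:=\phi^{(j)}+s_j(\psi_j^+-\psi_j^-).
\]
The upper envelope follows the moving domain, while the lower envelope always refers to the original one. The functions $\psi_j^\pm$ belong to $C_c^\infty((-3,3)^d)$ and take values in $[0,1]$. Since both envelopes are $n_j$-Lipschitz in $x$, we have on $\D_0$
\begin{equation}\label{eq:cut}
\begin{aligned}
\psi_j^+&=1\ \text{ where }\ow^{(j)}\le\kappa,&\qquad\psi_j^+&=0\ \text{ where }\ow^{(j)}\ge2\kappa,\\
\psi_j^-&=1\ \text{ where }\uw^{(j)}\ge-\kappa,&\psi_j^-&=0\ \text{ where }\uw^{(j)}\le-2\kappa.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 2.} We show by induction that each map $\phi\mapsto\phi^{(j)}-\phi$ satisfies \eqref{eq:small}. There is $C_q\ge1$, depending only on $q$ and $d$, such that $\|\varrho_i*f\|_{C^q}\le C_q(n_i/\kappa)^q\|f\|$. Suppose that the assertion holds for all $i\le j$. Then $\phi\mapsto\phi^{(i)}$ is $2$-Lipschitz for the supremum norm. By Lemma~\ref{lem:env}(ii), the $C^q$ norm of $\psi_i^\pm$ and the Lipschitz constant of $\phi\mapsto\psi_i^\pm\in C^q$ are both at most $6C_q(n_i/\kappa)^{q+1}$. The corresponding quantities for $\phi^{(j+1)}-\phi$ are therefore at most
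\[
\sum_{i\le j}12\,C_q\,s_i(n_i/\kappa)^{q+1}=12\,C_q\,c\,\kappa\sum_{i\le j}\frac1{n_i}\le24\,C_q\,c\,\kappa.
\]
The choice $c:=1/(24C_q)$ closes the induction. In particular, $\phi^{(j)}\in\Phi_{2L}$ for all $j$.

\medskip\noindent\textbf{Step 3.} Let $\Gamma_j:=4M-j\kappa/2$, and let $j_*$ be the first index with $\Gamma_{j_*}<3\kappa$, so that $j_*\le8M/\kappa$. We prove that
\begin{equation}\label{eq:induct}
\ow^{(j)}\le\uw^{(j)}+\Gamma_j\quad\text{on }\D,\qquad0\le j\le j_*.
\end{equation}
For $j=0$ this follows from Lemma~\ref{lem:env}(i). Assume it for some $j<j_*$, so that $\Gamma_j\ge3\kappa$. We check the hypotheses of Lemma~\ref{lem:two} with
\[
\phi'=\phi^{(j+1)},\qquad n=n_j,\qquad s=s_j,\qquad\eta=\kappa/4,\qquad\Gamma=\Gamma_j-3\kappa/4.
\]
Fix $x\in\D_0$, and recall that $\phi'-\phi=\sum_{i\le j}s_i(\psi_i^+-\psi_i^-)$.

Suppose that $\uw^{(j)}(x)<-\Gamma$. By monotonicity in $n$, we have $\uw^{(i)}(x)<-2\kappa$ for all $i\le j$. Thus, by \eqref{eq:cut}, all the $\psi_i^-(x)$ vanish. By \eqref{eq:induct}, $\ow^{(j)}(x)<\kappa$, so $\psi_j^+(x)=1$. Hence $\phi'(x)-\phi(x)\ge s_j$, which is \eqref{eq:A}.

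Suppose that $\ow_{n_j}(\phi',x)>\Gamma$. By Lemma~\ref{lem:env} and \eqref{eq:tail}, for every $i\le j$,
\[
\ow^{(i)}(x)\ge\ow_{n_i}(\phi',x)-\frac\kappa4\ge\ow_{n_j}(\phi',x)-\frac\kappa4>\Gamma_j-\kappa\ge2\kappa.
\]
Thus all the $\psi_i^+(x)$ vanish. Taking $i=j$ and using \eqref{eq:induct} gives $\uw^{(j)}(x)>-\kappa$, so $\psi_j^-(x)=1$. Hence $\phi'(x)-\phi(x)\le-s_j$, which is \eqref{eq:B}.

Since $\Gamma+\eta=\Gamma_{j+1}$, Lemma~\ref{lem:two} yields \eqref{eq:induct} for $j+1$.

\medskip\noindent\textbf{Step 4.} Set $\mathcal K(\phi):=\phi^{(j_*)}-\phi$ and $n(\kappa):=n_{j_*}$. Steps 2 and 3 give \eqref{eq:small} and \eqref{eq:order}. Under the hypotheses of Theorem~\ref{thm:rate}, we have $n_{j+1}\le e^{C/\kappa}n_j^{2q+5}$. Hence $\log n_{j_*}\le(C/\kappa)(2q+5)^{8M/\kappa}$, which gives the last assertion.\hfill$\Box$

\subsection{Averaging over the Domain}\label{sub:avg}

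From now on, $q$ is the smallest integer larger than $m+d$.

\begin{lemma}\label{lem:shift}
Let Assumption~\ref{ass:random} hold, and let $\mathcal K$ be as in Proposition~\ref{prop:move}. For every continuous $f:C(\D)\to[0,1]$,
\[
\mathbf Ef(\phi_\xi)\le\mathbf Ef\big(\phi_\xi+\mathcal K(\phi_\xi)\big)+C\kappa,
\]
where $C$ depends only on $d,L,a$ and $m$.
\end{lemma}

\noindent\textbf{Proof:} Write the Fourier series of $\mathcal K(\phi_\xi)$ as $\sum_ka_k\Psi_k(\xi)e_k$. By \eqref{eq:small}, integration by parts, and the lower bound on $a_k$,
\[
|\Psi_k(\xi)|\le\beta_k,\qquad|\Psi_k(\xi)-\Psi_k(\xi')|\le\beta_k\|\xi-\xi'\|_{\ell^\infty},\qquad\beta_k:=C\kappa(1+|k|)^{m-q}.
\]
Thus $\beta:=\sum_k\beta_k\le C\kappa$, and we may assume that $\beta\le1/2$. The series converges uniformly, so it suffices to prove the estimate for its partial sums, with a constant independent of the truncation.

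Keep finitely many modes and condition on the other coordinates of $\xi$. Let $Q$ be the cube of the retained coordinates, and normalize Lebesgue measure so that $Q$ has volume one. The map $T:=\mathrm{Id}+\Psi$ is Lipschitz on $Q$. It is injective, because $\Psi$ is a contraction for the maximum norm. Almost everywhere, row $k$ of $D\Psi$ has $\ell^1$ norm at most $\beta_k$. A strictly diagonally dominant matrix $A$ satisfies $|\det A|\ge\prod_k\big(|A_{kk}|-\sum_{i\ne k}|A_{ki}|\big)$, by Ostrowski's inequality~\cite{Os}. Therefore
\[
|\det DT|\ge\prod_k(1-\beta_k)\ge1-\beta.
\]
Moreover, $T(Q)$ lies in the box $\prod_k[-1-\beta_k,1+\beta_k]$, which contains $Q$ and has volume at most $e^\beta$. For any Borel function $h$ with values in $[0,1]$, the area formula gives
\[
(1-\beta)\int_Qh\circ T\le\int_{T(Q)}h\le\int_Qh+e^\beta-1.
\]
Hence $\int_Qh\circ T\le\int_Qh+3\beta$. It remains to take $h(\xi)=1-f(\phi_\xi)$.\hfill$\Box$

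\medskip
Let $\mathcal I:C(\D)\to\R$ be one of the following functionals: evaluation at a point, the mean over $\D$, or the minimum or the maximum over a closed ball in $\D$. Each is monotone, is $1$-Lipschitz, and commutes with the addition of constants. Set
\[
\Delta_n^{\mathcal I}(\phi):=\mathcal I\big(\ow_n(\phi,\cdot)\big)-\mathcal I\big(\uw_n(\phi,\cdot)\big).
\]
By Lemma~\ref{lem:env}, this quantity is continuous in $\phi$ and nonincreasing in $n$, and it is nonnegative when $\{\phi>0\}\subset\D_0$. Take $n=n(\kappa)$. Applying Lemma~\ref{lem:shift} to $f(\phi)=\frac12+\mathcal I(\ow_n(\phi,\cdot))/(4M)$, and then using \eqref{eq:order}, we get
\[
\mathbf E\,\mathcal I\big(\ow_n(\phi_\xi,\cdot)\big)\le\mathbf E\,\mathcal I\big(\ow_n(\phi_\xi+\mathcal K(\phi_\xi),\cdot)\big)+C\kappa\le\mathbf E\,\mathcal I\big(\uw_n(\phi_\xi,\cdot)\big)+(C+3)\kappa.
\]
Consequently, with a constant that does not depend on $\mathcal I$,
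\begin{equation}\label{eq:key}
\mathbf E\,\Delta_n^{\mathcal I}(\phi_\xi)\le C\kappa\qquad\text{for all }n\ge n(\kappa).
\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}: Step 1.} Let $g$ range over a countable dense subset of $C(\D)$. Let $\mathcal I$ range over the mean, and over the minima and maxima on balls with rational centers and radii. Call $\phi$ \emph{good} if $\{\phi>0\}\subset\D_0$ and $\inf_n\Delta_n^{\mathcal I}(\phi)=0$ for each of these countably many pairs $(g,\mathcal I)$. By \eqref{eq:key}, $\phi_\xi$ is almost surely good.

\medskip\noindent\textbf{Step 2.} We show that $\Oo=\{\phi>0\}$ is a comparison domain when $\phi$ is good. Take $g$ in the countable set, a subsolution $u$, and a supersolution $v$. By Lemma~\ref{lem:env}(iii),
\[
u-g\le\ow_n(\phi,\cdot),\qquad\uw_n(\phi,\cdot)\le v-g.
\]
The nonnegative functions $\ow_n-\uw_n$ decrease in $n$, and their means tend to zero. They therefore tend to zero on a set $\mathscr R_g\subset\Oo$ of full measure which does not depend on $u$ and $v$. On this set, $u\le v$. For each rational closed ball $B\subset\Oo$, the other two functionals give
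\[
\inf_B(u-g)\le\inf_B(v-g),\qquad\sup_B(u-g)\le\sup_B(v-g).
\]
Shrinking $B$ to a point of its interior yields $u_*\le v$ and $u\le v^*$ in $\Oo$.

Let $\mathscr R:=\bigcap_g\mathscr R_g$. Now let $u$ and $v$ correspond to an arbitrary datum $g'\in C(\D)$, and choose $g$ in the countable set with $\|g-g'\|\le\eta$. Then $u-\eta$ and $v+\eta$ are a subsolution and a supersolution for $g$. Letting $\eta\to0$ gives \eqref{eq:comp} for $g'$. This proves (i).

\medskip\noindent\textbf{Step 3.} For (ii), it suffices to show that each open set
\[
\big\{\phi\in\mathscr G^l:\ \inf_n\Delta_n^{\mathcal I}(\phi)<\eta\big\},\qquad\eta>0,
\]
is dense. Given $\phi^\circ\in\mathscr G^l$ and an integer $1\le l'\le l$, take $a_k=a(1+|k|)^{-l'-d-1}$. Assumption~\ref{ass:random} holds for small $a$, so some $\phi_\xi$ is good. Each $\Delta_n^{\mathcal I}$ is continuous for the supremum norm. A sufficiently long partial sum of the series for this $\phi_\xi$ therefore lies in the open set. It is within $O(a)$ of $\phi^\circ$ in $C^{l'}$, which proves density.\hfill$\Box$

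\medskip\noindent\textbf{Proof of Theorem \ref{thm:rate}:} Use \eqref{eq:key} with $\mathcal I$ equal to evaluation at $x$. Since $n(\kappa)\le\exp\exp(C/\kappa)$ and $\Delta_n^{\mathcal I}\le4M$, we obtain
\[
\mathbf E\big(\ow_n(\phi_\xi,x)-\uw_n(\phi_\xi,x)\big)\le\frac{C}{\log\log n},\qquad n\ge4,\quad x\in\D.
\]
By Lemma~\ref{lem:env}(iii), applied to the envelopes of $w$ and of $w^\varepsilon$,
\[
|w^\varepsilon-w|\le\ow_n(\phi_\xi,\cdot)-\uw_n(\phi_\xi,\cdot)+nd\varepsilon.
\]
Define $\mathcal E_\varepsilon$ as the right-hand side with $n=\varepsilon^{-1/2}$.\hfill$\Box$

\section{The Stochastic Control Problem}\label{sec:control}

In this section $\Oo$ is any bounded open set, and the cube $\D$ is enlarged as needed.

\subsection{Identification of the Value Function}

Let $\mathscr U$ be a compact subset of a Euclidean space. Let $b$, $\sigma$ and $\mathcal L$ be bounded and continuous on $\R^d\times\mathscr U$, and Lipschitz in $x$ uniformly in the control. Let $g$ be continuous and let $\lambda>0$. A \emph{reference system} $\nu=(\Omega,\mathscr F,(\mathscr F_t),\mathbb P,W)$ is a filtered probability space satisfying the usual conditions, together with an $(\mathscr F_t)$-Brownian motion. For a progressively measurable $\mathscr U$-valued process $U$, let
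\[
dX_t=b(X_t,U_t)\,dt+\sigma(X_t,U_t)\,dW_t,\qquad X_0=x,\qquad\tau:=\inf\{t\ge0:X_t\notin\Oo\},
\]
and set
\[
V_\nu(x):=\inf_U\mathbb E\Big(\int_0^\tau e^{-\lambda t}\mathcal L(X_t,U_t)\,dt+e^{-\lambda\tau}g(X_\tau)\mathbf 1_{\{\tau<\infty\}}\Big),\qquad V:=\inf_\nu V_\nu.
\]
The HJB operator is \eqref{eq:isaacs} without the infimum, with $\gamma$ ranging over $\mathscr U$. Theorem~\ref{thm:main} applies to it, and so does Theorem~\ref{thm:rate} when $g$ is Lipschitz.

\begin{theorem}\label{thm:control}
Let $\Oo$ be a connected comparison domain for the HJB operator, and let $w$ be any solution of \eqref{eq:D}. Then $w_*\le V\le V_\nu\le w^*$ in $\Oo$ for every reference system $\nu$. In particular, at every point of $\mathscr R$, the functions $V$ and $V_\nu$ are continuous, are equal to $w$, and are the vanishing viscosity limit.
\end{theorem}

\noindent\textbf{Proof:} We use the following result of Rokhlin \cite[(1.2) and Theorems 2 and 3]{R}, stated there for maximization. Under the present assumptions on the data, for any connected open set and any $\nu$, there are a supersolution $v$ and a subsolution $u$ of \eqref{eq:D} such that $v\le V_\nu\le u$. By \eqref{eq:comp},
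\[
w_*\le(w^*)_*\le v\le V_\nu\le u\le(w_*)^*\le w^*\quad\text{in }\Oo.
\]
The remaining assertions follow from Proposition~\ref{prop:conseq}.\hfill$\Box$

\subsection{Exceptional Domains}

A finite-horizon problem whose coefficients are also Lipschitz in time fits this framework once time is made a state variable. The domain to be perturbed is then the space-time domain. The first example shows that perturbing only the base of a cylinder is not enough, and neither is dilating the domain. We write $t^-:=\max(-t,0)$.

\begin{proposition}\label{prop:rect}
Consider the HJB equation $w-\partial_tw+t^-|\partial_xw|=0$ in the $(t,x)$-plane. No rectangle $\Oo=(-T,T)\times H$, with $T>2$ and $H$ a nonempty bounded open interval, is a comparison domain.
\end{proposition}

\noindent\textbf{Proof:} Let $g(t,x):=-\max(1-|t-1|,0)$. The function $u=0$ is a subsolution. Indeed, a boundary point where $u>g$ has $0<t<2$ and $x\in\partial H$. There $t^-=0$, and every test function satisfies $\partial_t\zeta=0$.

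Next, let
\[
A:=\big\{(t,x)\in\overline\Oo:\ t\le1,\ \operatorname{dist}(x,\partial H)\le(t^-)^2/2\big\},\qquad v:=-e^{t-1}\mathbf 1_A.
\]
The function $v$ is lower semicontinuous. Off $A$ it vanishes locally and is at least $g$. The two points of $A$ with $t=1$ lie on $\partial\Oo$, and $v=g$ there. From any other point of $A$, move toward the nearest endpoint of $H$ with speed $t^-$, and stay there after arrival. This path remains in $A$ for a short time, and $e^{-t}v$ is constant along it. Differentiating a test function along the path gives $v-\partial_t\zeta+t^-|\partial_x\zeta|\ge0$. So $v$ is a supersolution. But $v<u$ on $A$, which has nonempty interior.\hfill$\Box$

\medskip
The second example shows that the identity $V_\nu=V$ itself requires a restriction on the domain.

\begin{proposition}\label{prop:tanaka}
There is a control problem with $C^\infty$ data, in a smooth bounded convex domain of $\R^4$, for which $V_\nu>V$ on a nonempty open set when $\nu$ carries the augmented filtration of $W$.
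\end{proposition}

\noindent\textbf{Proof: Step 1.} We define the problem. Let $\mathbb D$ be the open unit disc in $\mathbb C$, and let $R>1$. The state is $(s,P,Z)\in\R\times\R\times\mathbb C$. The coordinate $s=s_0+t$ is a clock, which we use as the time index. The control is $(\iota,h,c)\in\{-1,1\}\times[0,R]\times\overline{\mathbb D}$. Let $\theta$ be smooth, positive on $(0,1)$ and zero elsewhere, with integral one. Put $\theta_j(s):=\theta(s-j)$, and consider
\begin{align*}
dP&=\theta_1\,\iota\,dW^1,\\
dZ&=\big(\theta_0c+\theta_3-\tfrac12\theta_2^2Z\big)\,ds+\theta_1(\iota P-h)\,(dW^2+i\,dW^3)+i\,\theta_2Z\,dW^1.
\end{align*}
Choose a smooth bounded convex domain such that
\[
(-1,5)\times(-R,R)\times\mathbb D\subset\Oo\subset\R^2\times\mathbb D.
\]
Cutting off the coefficients away from $\overline\Oo$ does not change the values, so we analyze the system as written. Take $\lambda=1$, $\mathcal L=0$ and $g=e^sG(s)$. Here $G:\R\to[0,1]$ is smooth, $G=1$ outside $(3,5)$, and $G(4)=0$. The cost of a control is $e^{s_0}\,\mathbb E\,G(s_0+\tau)$. We consider the initial states $(s_0,p,z)$ with
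\[
|s_0|<\tfrac12,\qquad|p|<1,\qquad|z|<\int_{1/2}^1\theta.
\]
For every control, $B:=\int\iota\,dW^1$ is a Brownian motion and $P=p+\int\theta_1\,dB$. Hence $\mathbb P(\sup|P|\ge R)\le\epsilon_R$, where $\epsilon_R\to0$ as $R\to\infty$, uniformly over the controls and these initial states.

\medskip\noindent\textbf{Step 2.} We bound $V$ from above. Start from a Brownian motion $(B,W^2,W^3)$ and its augmented filtration. With $\operatorname{sgn}0:=1$, set
\[
P:=p+\int\theta_1\,dB,\qquad\iota:=\operatorname{sgn}P,\qquad W^1:=\int\iota\,dB,\qquad h:=\min(|P|,R).
\]
This defines a reference system. Choose the constant control $c$ for which $Z_1=0$. On $\{\sup|P|<R\}$, the process $Z$ vanishes on $[1,3]$, and the exit occurs at $s=4$. Thus $V\le e^{s_0}\epsilon_R$.

\medskip\noindent\textbf{Step 3.} Now take any control adapted to the augmented filtration of $W$. Then $P_2=\Lambda(W)$ for a Borel functional $\Lambda$ of the path on $[s_0,2]$. Define
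\[
\varsigma:=\inf\{s\ge1:P_s=0\}\wedge2,\qquad A:=\Big\{\int_1^2\theta_1^2(\iota P-h)^2\,ds=0\Big\}.
\]
Let $\widetilde W$ coincide with $W$, except that $d\widetilde W^1=\operatorname{sgn}(P)\,dB$ after $\varsigma$. On $A$ we have $\iota=\operatorname{sgn}P$ almost everywhere in $(1,2)$, and so $\widetilde W=W$ on $[s_0,2]$.

The increments of $(B,W^2,W^3)$ after $\varsigma$ form a Brownian motion independent of the past. On $\{\varsigma<2\}$, reflecting $B$ after $\varsigma$ changes the sign of $P_2$ and leaves $\widetilde W$ unchanged on $[s_0,2]$. Since $P_2\ne0$ almost surely,
\[
\mathbb P\big(A\cap\{\varsigma<2\}\big)\le\mathbb P\big(\varsigma<2,\ P_2=\Lambda(\widetilde W)\big)\le\tfrac12\,\mathbb P(\varsigma<2).
\]
Hence $\mathbb P(A^c)\ge\frac12\mathbb P(\varsigma<2)\ge c_1$, where $c_1>0$ depends only on $\theta$.

On $[1,2]$, the process $Z$ is a time-changed planar Brownian motion, and its time change is strictly positive at $s=2$ on $A^c$. Planar Brownian motion does not visit a given point at positive times. So $Z_2\ne0$ almost surely on $A^c$. Next, $Z_3=Z_2\exp(i\int\theta_2\,dW^1)$, and the Gaussian angle is independent of the past at $s=2$. The event
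\[
Z_3\ne0,\qquad\operatorname{Re}Z_3\le-|Z_3|/2,\qquad\sup|P|<R
\]
therefore has probability at least $c_1c_2-\epsilon_R$, where $c_2>0$ depends only on $\theta$.

On this event, suppose that no exit has occurred by $s=3$. Then $0<|Z_3|<1$ and $|Z_3+1|^2\le|Z_3|^2-|Z_3|+1<1$. The segment from $Z_3$ to $Z_3+1$ lies in $\mathbb D$, so no exit occurs before $s=5$. Thus $G(s_0+\tau)=1$ on the whole event, and $V_\nu\ge e^{s_0}(c_1c_2-\epsilon_R)$. For $R$ large, this exceeds the bound of Step 2.\hfill$\Box$

\end{document}
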